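# Narrow Bays, Steep Exits: A Hand Proof of the Reversal Gap in Shavit's Parking Scene

Claude

*Autonomous unpublished manuscript*

## Abstract

A driver who enters a tight bay nose first may need one more change of gear than a driver who backs in. Shavit (2026) proved this for one specified car, bay, aisle and start pose, in the kinematic bicycle model with a prescribed arrival gear. The hard step shows that forward-in parking with one reversal cannot keep more than \(d_0\approx0.1720\) m of clearance, and its proof is computer-assisted. We replace that proof with a short argument that can be checked by hand, and lower the ceiling to 0.15 m. Along an opening reverse run, the rear axle stays at least 5.15 m from the axis of the bay. Along a closing forward run with 0.15 m of clearance, it stays within 5 m of that axis. The two runs therefore cannot meet. We also prove the rest of the result by hand, in the same scene. Reverse-in keeps 0.4411 m with one reversal, forward-in keeps 0.2834 m with two, and both keep the full static fit of 0.5 m when reversals are unlimited.

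**Keywords:** parking; bounded curvature; reversals; clearance; tractrix

## 1. Introduction

Anyone who has backed out of a narrow bay knows that the car cannot turn at once. Its nose is still between the walls, and by the time the nose is free, the tail has used much of the aisle. A forward entry is this motion played backward, so it faces the same restriction. This suggests a question:

> How far along the aisle can the last forward run of a parking manoeuvre begin?

In the scene studied by Shavit (2026), the answer at a clearance of 0.15 m is less than 5 m from the axis of the bay. The car starts 5.15 m from that axis, and reversing only takes it farther away.

These two facts give a short proof of the central result of that paper, the comparison of forward-in and reverse-in parking stated in its abstract and §4.15 and proved in its Appendix B. First, we state the result with constants at least as strong as the original ones (Section 3). Second, we prove the one-reversal ceiling and deduce the reversal counts (Section 4). Third, we verify explicit paths for the lower bounds (Appendix A). No lemma or computation from the source is assumed.

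## 2. From a computed certificate to a differential inequality

### 2.1 The existing proof is computer-assisted

The only earlier proof known to us is Shavit's (2026, Appendix B.2a). It uses five lemmas and two machine computations to study the heading at which a reversing car leaves the bay. One computation propagates families of rational polygons across heading slices until they close, and bounds that heading below by about \(55^\circ\). The other is an interval branch-and-bound, which excludes headings from \(53^\circ\) to \(180^\circ\). The explicit paths are checked by numerical replay.

We keep Shavit's division of a path at its reversal, and his parity and padding arguments for the first gear. Our Lemma 1 is a form of his observation that the turning centres move monotonically. Our Lemma 2 adapts his Lemma B1 and removes its clearance hypothesis. The new step is Lemma 3, which replaces both computations and the lemmas that justify them.

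### 2.2 Tractrices and pockets are established geometry

Lemma 3 draws on two familiar ideas. When the front of a bicycle follows a straight line, the rear follows a tractrix, which in reverse departs from the line at a controlled exponential rate (see Foote, Levi, & Tabachnikov, 2013). Alexander and Maddocks (1988) treat related questions of offtracking and steering around tight corners.

The second idea is that a curvature-bounded path can be trapped between a turning circle and a wall. This is the pocket lemma of Agarwal et al. (2002); see also Ahn, Cheong, Matoušek and Vigneron (2012, Lemma 3). We need only an elementary estimate of each kind, and we prove both.

## 3. The car, the scene and the result

### 3.1 Bicycle model

Lengths are in metres. A pose \((x,y,\theta)\) consists of the rear-axle midpoint \(P=(x,y)\), called the *axle* below, and the heading. With \(e=(\cos\theta,\sin\theta)\) and \(n=(-\sin\theta,\cos\theta)\), the body is
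\[
\{P+\xi e+\eta n:\ -0.9\le\xi\le3.6,\ |\eta|\le0.9\}.
\]
It contains the disc of radius 0.9 about \(P\) and lies within \(\sqrt{3.6^2+0.9^2}<3.711\) of \(P\). The minimum turning radius is \(R=2.7/\tan35^\circ=3.8559996\ldots\), so \(3.85<R<3.856\).

A *run* is a motion in one gear. As a function of distance travelled \(s\), the pose is Lipschitz and satisfies, almost everywhere,
\[
\frac{dP}{ds}=\pm e,\qquad\left|\frac{d\theta}{ds}\right|\le\frac1R. \tag{1}
\]
The sign is plus in forward gear and minus in reverse. A *path* is a collision-free sequence of finitely many runs, and a *reversal* is a change of gear.

### 3.2 Task definition

Write \((X,Y)\) for a general point of the plane, and call \(Y\) its height. The aisle is \([-12,12]\times[-6,0]\) and the bay is \([-1.4,1.4]\times[0,5.5]\). The obstacles are therefore:

- the *far wall* \(Y\le-6\), the *back wall* \(Y\ge5.5\) and the *end walls* \(|X|\ge12\);
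- the *west block* \(\{X\le-1.4,\ Y\ge0\}\) and the *east block* \(\{X\ge1.4,\ Y\ge0\}\).

Both tasks start at \((-5.15,-3,0)\). **Forward-in**, \(T_F\), must arrive at \((0,1.4,\pi/2)\) in forward gear. **Reverse-in**, \(T_R\), must arrive at \((0,4.1,-\pi/2)\) in reverse gear. At either goal the distance from body to obstacles is the **static fit** \(F=0.5\).

The *clearance* of a path is the least distance from body to obstacles along it. Let \(A_K(T)\) be the supremum of the clearance over paths for \(T\) with at most \(K\) reversals, and let \(A_\infty(T)\) be the supremum with no such limit. Let \(K^*(T;d)\) be the least number of reversals on a path with clearance greater than \(d\).

### 3.3 The result

**Theorem (the reversal gap).** In this scene:

(a) \(A_\infty(T_F)=A_\infty(T_R)=F=0.5\), with either first gear.

(b) \(A_1(T_R)\ge0.4411\) and \(A_2(T_F)\ge0.2834\), by paths that begin in forward gear.

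(c) \(A_1(T_F)\le0.15\), with either first gear. Every reverse-in path has at least one reversal.

(d) For \(0.15\le d<0.2834\), the reversal counts are:

| first gear | \(K^*(T_R;d)\) | \(K^*(T_F;d)\) |
|---|---:|---:|
| forward, or freely chosen | 1 | 2 |
| reverse | 2 | 3 |

The reverse-in counts hold for all \(d<0.4411\). The forward-in counts remain lower bounds for all \(d\ge0.15\).

Shavit's constants are 0.4410391 and 0.2833313 in (b), and \(d_0=(4.2-R)/2\approx0.1720\) in (c). The theorem therefore implies each of his bounds, and its ranges of \(d\) contain his.

## 4. The one-reversal ceiling

### 4.1 Height as the parameter

**Lemma 1 (turning costs height).** On a stretch of a run where \(\sin\theta>0\), the height \(y\) is strictly monotone, and
\[
\frac{dx}{dy}=\cot\theta,\qquad\left|\frac{d\cos\theta}{dy}\right|\le\frac1R. \tag{2}
\]

*Proof.* By Eq. (1), \(dy/ds=\pm\sin\theta\), \(dx/ds=\pm\cos\theta\) and \(|d\cos\theta/ds|\le(\sin\theta)/R\). Divide. \(\square\)

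### 4.2 The opening run stays far from the bay

**Lemma 2 (opening run).** Every collision-free reverse run from the start has \(x\le-5.15\) throughout.

*Proof.* While \(|\theta|<\pi/2\), the coordinate \(x\) decreases. The body then lies in \(X<-5.15+3.711<-1.4\), and hence in the strip \(-6<Y<0\).

Suppose that \(|\theta|\) reaches \(\pi/2\), and consider the first such moment. By the symmetry of the strip we may take \(\theta=\pi/2\). The tail is in the strip, so \(y>-5.1\). By Lemma 1, the axle has descended at least \(R/\sqrt2\) since the last moment at which \(\theta=\pi/4\). At that earlier moment the midpoint of the nose had height greater than
\[
-5.1+\frac{R+3.6}{\sqrt2}>0,
\]
which is outside the strip. Hence \(|\theta|<\pi/2\) throughout. \(\square\)

### 4.3 The closing run stays near the bay

**Lemma 3 (closing run).** Every forward run that ends at \((0,1.4,\pi/2)\) with clearance at least 0.15 has \(|x|<5\) throughout.

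*Proof.* Follow the run backward from the goal. The walls of the bay will keep the car steep down to \(y=-2.8\), and below that level too little height remains for it to flatten.

*Step 1: the nose is in the bay.* Put \(t=|\cot\theta|\). Consider the longest initial stretch on which \(t\le\frac12\) and \(y\ge-2.8\). On it \(\sin\theta=1/\sqrt{1+t^2}>0.89\), and the depth \(h=1.4-y\) increases from 0 to at most 4.2. Both front corners have height at least
\[
y+(3.6-0.9t)\sin\theta>-2.8+3.15\cdot0.89>0.
\]
They are therefore in the bay, and their abscissae \(x+3.6\cos\theta\pm0.9\sin\theta\) lie in \([-1.25,1.25]\). It follows that
\[
|x|+1.25\ \ge\ 3.6|\cos\theta|+0.9\sin\theta\ =\ \frac{3.6t+0.9}{\sqrt{1+t^2}}\ \ge\ 3t+0.9. \tag{3}
\]
The last inequality holds because \(\sqrt{1+t^2}\le1+t^2/2\), and \((3t+0.9)t^2/2\le0.6t\) for \(0\le t\le\frac12\).

Put \(u=|x|+0.35\). Eqs. (2) and (3) give \(du/dh\le t\le u/3\) almost everywhere. Thus \(u\exp(-h/3)\) does not increase, and
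\[
u\le0.35\exp(1.4)<1.44.
\]
On the whole stretch, then,
\[
|x|<1.09,\qquad t<0.48,\qquad|\cos\theta|=\frac{t}{\sqrt{1+t^2}}<0.44. \tag{4}
\]
In particular \(t\) never reaches \(\frac12\). Either the stretch is the whole run and we are done, or it ends at \(y=-2.8\) with Eq. (4) in force.

*Step 2: the rest of the run.* The body contains the disc of radius 0.9 about the axle, so the far wall forces \(y\ge-6+0.15+0.9=-4.95\). As long as \(\sin\theta>0\), the axle keeps descending, and Lemma 1 gives
\[
|\cos\theta|\ \le\ w:=0.44+\frac{-2.8-y}{R}\ \le\ 0.44+\frac{2.15}{3.85}\ <\ 1. \tag{5}
\]
This bounds \(\sin\theta\) away from zero, so by continuity Eq. (5) holds for all of the remaining run. Since \(|dy|=R\,dw\), the further sideways travel is at most
\[
\int|\cot\theta|\,|dy|\ \le\ R\int_0^1\frac{w\,dw}{\sqrt{1-w^2}}\ =\ R.
\]
Hence \(|x|<1.09+R<5\). \(\square\)

### 4.4 The two runs cannot meet

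*Proof of part (c).* A forward-in path with at most one reversal consists of a reverse run, possibly empty, followed by a forward run. Where the forward run begins, Lemma 2 gives \(x\le-5.15\). By Lemma 3, the clearance of the path is less than 0.15.

A reverse-in path with no reversal would be a single reverse run from the start to \(x=0\), which Lemma 2 forbids. \(\square\)

### 4.5 The first gear and the reversal counts

*Proof of part (d).* By (c), reverse-in needs at least one reversal, and forward-in needs at least two when \(d\ge0.15\). The paths of (b), constructed in Appendix A, attain these counts in the stated ranges.

If the first gear is reverse, the arrival gears make the reverse-in count even and the forward-in count odd. The lower bounds become two and three. To attain them, precede each path of (b) by one metre straight back and one metre straight forward. This prefix has clearance 2.1 and adds exactly one reversal. \(\square\)

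## 5. Established results and the limits of the claim

| Component | Status |
|---|---|
| Scene, margins and the reversal gap itself | Shavit (2026) |
| Lemmas 1 and 2; parity and padding | Adapted from Shavit |
| Tractrix growth and trapping in a pocket | Established ideas |
| Lemma 3 and the ceiling 0.15 | This paper |
| Paths with one and two reversals | Small modifications of Shavit's paths, verified here by hand |
| Imitating a pivot by short manoeuvres | Standard; see Laumond, Sekhavat and Lamiraux (1998) for the general principle |

Like the original, the theorem concerns one scene, exact goal poses and prescribed arrival gears. We do not claim that 0.15, 0.2834 or 0.4411 is optimal. The source's other results, on turnarounds, angled stalls and perception, are outside the scope of this paper.

## Appendix A. Explicit paths for the lower bounds

### A.1 Stage 1: eventual access

The goal poses give \(A_\infty\le0.5\). We construct paths that attain this value.

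**Pivots.** To change the heading by a small angle \(\varepsilon\), put \(\ell=R\tan(|\varepsilon|/2)\). Reverse straight by \(\ell\), drive forward at full lock through the angle \(\varepsilon\), and reverse straight by \(\ell\). The axle returns to its position and never moves more than \(\ell\) from it. Finitely many repetitions thus imitate any pivot about the axle, with as small a loss of clearance as we wish.

**The route.** From the start, pivot to the heading \(\arcsin0.4\) and reverse 3.05 m, to \(y=-4.22\). Pivot back to heading 0, drive to \((0,-4.22)\), and pivot to \(\pi/2\).

At these headings the body extends at most \(0.9\sqrt2<1.273\) below or west of the axle, so it stays in \(Y>-5.493\) and \(|X|<10\). Its top is below \(-4.22+3.711=-0.509\) when \(y=-4.22\). Elsewhere on the route its top is at most \(-3+3.6\cdot0.4+0.9=-0.66\). The clearance exceeds 0.507, which leaves room to imitate the pivots.

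For forward-in, finish by driving straight to the goal. For reverse-in, reflect the route in the line \(Y=-3\) and finish by reversing straight to the goal. In both cases the last segment keeps the body in \([-0.9,0.9]\times[-5.38,5]\), so its clearance is 0.5. A straight out-and-back prefix supplies either first gear. This proves part (a). \(\square\)

### A.2 Stage 2: circular arcs

A *circle* \((C,\rho)\), with signed radius \(|\rho|\ge R\), is the family of poses \(P=C-\rho\,n(\theta)\). On it \(dP=\rho e\,d\theta\), so the gear is the sign of \(\rho\,d\theta\). Circles \((C,\rho)\) and \((C',\rho')\) share the pose of heading \(\theta\) when \(C'-C=(\rho'-\rho)\,n(\theta)\).

Put \(r=3.856\) and \(\alpha=\arccos0.452\), so that \(0.892<\sin\alpha<0.89203\). The tight turns use the circles \((C_1,r)\), \((C_2,-r)\) and \((C_3,r)\), where
\[
C_1=(3.8816,\,0.406),\qquad C_3=(-4.204,\,-2.764),
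\]
\[
C_2=C_3-2r\,n(\alpha)=(2.6752\ldots,\,-6.249824).
\]
The second and third circles share the pose of heading \(\alpha\).

**Joining a pose to a circle.** Given a pose \((P_0,\theta_0)\) with frame \(e_0,n_0\), and a circle \((C,\rho)\), write \(C-P_0-\rho n_0=ae_0+bn_0\). Set
\[
\rho'=\rho+\frac{a^2+b^2}{2b},\qquad\delta=2\arctan\frac ba .
\]
Then \((a,b)=(\rho'-\rho)(\sin\delta,\,1-\cos\delta)\). Hence the circle \((P_0+\rho'n_0,\rho')\), which contains the given pose, meets \((C,\rho)\) at heading \(\theta_0+\delta\). This defines four joining arcs exactly; the table shows rounded values.

| arc | \(a\) | \(b\) | \(\rho'\) | \(\delta\) |
|---|---:|---:|---:|---:|
| start to \(C_1\) | 9.0316 | −0.45 | −87.002 | −0.0996 |
| reverse-in goal to \(C_1\) | 3.694 | 0.0256 | 270.385 | 0.0139 |
| start to \(C_2\) | 7.8252 | 0.6062 | 46.956 | 0.1546 |
| forward-in goal to \(C_3\) | −4.164 | 0.348 | 28.942 | −0.1668 |

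**The two paths.** Reverse-in drives forward to the circle about \(C_1\), then reverses along it and along the joining arc to the goal. Its heading falls monotonically from 0 to \(-\pi/2\), and it has one reversal.

Forward-in drives forward to the circle about \(C_2\) and reverses along it to heading \(\alpha\). It then drives forward about \(C_3\) and along the joining arc to the goal. Its heading rises monotonically from 0 to \(\pi/2\), and it has two reversals.

On both paths \(x\) is monotone along each run and \(|x|<4\) at each reversal, so the end walls stay more than 3 m away. On both opening arcs \(|\theta|<0.16\) and \(|y+3|\le|\rho'|\delta^2/2<0.6\). There the body lies in \(|Y+3|<0.6+0.9+3.6\cdot0.16<2.1\), and the clearance exceeds 0.9.

**Two bounds for the remaining arcs.** On a circle \((C,\rho)\), every body point \(z\) satisfies
\[
|z-C|\le\sqrt{(|\rho|+0.9)^2+3.6^2},\qquad\text{which is less than }5.9649\text{ if }|\rho|=r. \tag{A1}
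\]
Next, let \(Q\) be the east block if \(-\pi/2\le\theta\le0\), or the west block if \(0\le\theta\le\pi/2\), and let \(V\) be its vertex. The block lies in the half-plane \((z-V)\cdot n\ge0\), and the body lies in \((z-P)\cdot n\le0.9\). Therefore
\[
\operatorname{dist}(\text{body},Q)\ \ge\ \rho-0.9+(V-C)\cdot n\ \ge\ \rho-0.9-|V-C|. \tag{A2}
\]

### A.3 Reverse-in keeps 0.4411

*East block.* On the arc about \(C_1\), Eq. (A2) gives a distance of at least
\[
2.956-\sqrt{2.4816^2+0.406^2}>0.4411.
\]
The same bound holds on the last arc, because its radius is larger by \(\rho'-r\) and its centre is at distance \(\rho'-r\) from \(C_1\).

*Other obstacles, on the arc about \(C_1\).* By Eq. (A1), the body lies in \(Y>0.406-5.9649=-6+0.4411\). Its westmost point is the right rear corner, at distance \(\sqrt{4.756^2+0.9^2}<4.8405\) from \(C_1\). The body thus lies in \(X>3.8816-4.8405=-1.4+0.4411\). Since \(y\le0.406\), it also lies in \(Y<5\).

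*Other obstacles, on the last arc.* Here \(x\ge0\), \(0<y\le4.1\) and \(\cos\theta<0.014\). The body extends at most \(0.9+0.9\cos\theta<0.92\) west of or above the axle. It therefore lies in \(X>-0.92\) and \(-3.711<Y<5.02\), at least 0.48 from the west block and the walls.

### A.4 Forward-in keeps 0.2834

*Far wall.* The lowest point of the body is the right rear corner. On a circle \((C,\rho)\) its height is \(C_Y-(\rho+0.9)\cos\theta-0.9\sin\theta\), where \(C_Y\) is the height of \(C\). This decreases with \(\theta\) on the arc about \(C_2\), and increases on the last two arcs, where \(\theta\ge\alpha>\pi/4\). Its minimum is at \(\alpha\) and exceeds
\[
-2.764-4.756\cdot0.452-0.9\cdot0.89203>-6+0.2834.
\]

*Arc about \(C_2\).* By Eq. (A1), the body lies in \(Y<-6.2498+5.9649=-0.2849\). This clears both blocks and the back wall.

*Arc about \(C_3\).* The east block is at distance \(\sqrt{5.604^2+2.764^2}>6.2485\) from \(C_3\), so by Eq. (A1) it is more than 0.2836 from the body. On this arc \(\cos\theta>0.16\), so Eq. (A2) puts the west block at distance at least
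\[
2.956-2.804\sin\theta+2.764\cos\theta>0.5.
\]

*Last arc.* The centre is \((-\rho',1.4)\), with \(\rho'>28.94\). Since \(2\cdot29.84\cdot0.2166+0.2166^2>3.6^2\), the radius in Eq. (A1) is less than \(\rho'+0.9+0.2166\). The body thus lies in \(X<1.1166=1.4-0.2834\). For the west block, Eq. (A2) gives
\[
\rho'-0.9-\sqrt{(\rho'-1.4)^2+1.4^2}>0.46.
\]

*Back wall.* On the last two arcs the top of the body has height \(C_Y-(\rho-0.9)\cos\theta+3.6\sin\theta\le1.4+3.6=5\).

Together with Section A.3, this proves part (b). \(\square\)
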